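# How Close Can a Policy Be to a Continuation? The Exact Exponent beyond Affine Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bolland, Louppe and Ernst (2023) showed that the return of an affine Gaussian policy is a continuation of the return of a deterministic policy, obtained by disturbing its parameters with Gaussian noise. They left the extension to other policies open. This paper determines how far that extension can go. First, no other Gaussian policy has the property exactly. For noise of variance $\lambda$, the first-order extension has an error of order $\sqrt\lambda$ that no other choice of deterministic policy improves. Second, for Gaussian policies with an analytic mean and a variance large compared to $\lambda$, for analytic categorical policies, and for Student policies, the best possible error decays like $\exp(-E^*/\lambda)$. We identify $E^*$ exactly, with matching upper and lower bounds, in every dimension. It is determined by the complex singularities of the policy. On large parameter sets it tends to $2R^2$, where $R$ is the distance from these singularities to the real parameters. For Gaussian policies, it does not depend on the variance of the actions.

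## 1 Introduction

Policy-gradient algorithms usually train a stochastic policy, even when a deterministic controller is wanted. A common explanation is that random actions smooth the objective function. Bolland et al. (2023) made this explanation precise. They disturb the parameters of an *original* policy at every time step and call the resulting expected return a *continuation*. A policy whose return equals this continuation is a *mirror* policy. Their central result is that affine Gaussian policies are mirror policies of affine deterministic policies under Gaussian disturbances.

Most policies in use fall outside this result. Their means are neural networks, their variances are learned, or their actions follow softmax, Beta (Chou et al., 2017) or heavy-tailed distributions (Bedi et al., 2022). Covering these cases is the first open question of Bolland et al. (2023), who suggest a first-order approximation for non-affine policies.

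Later works studied other aspects of smoothing. Wang et al. (2024) related action noise to the heat equation in the action space. Montenegro et al. (2024) bounded the loss incurred when action or parameter noise is switched off. Bolland et al. (2024) studied exploration bonuses. These works do not say how close a given policy can be to a mirror policy.

The closest results come from statistics, where the problem amounts to computing the deficiency (Le Cam, 1964) of a Gaussian location experiment with respect to another experiment. For a scalar parameter, Lou et al. (2025) turn one Gaussian observation into an observation of a Student location model, or of a Gaussian model with a nonlinear mean, among other targets. Their algorithms are efficient and reach an error $\varepsilon$ at a cost in signal-to-noise ratio that is polylogarithmic in $1/\varepsilon$. They also show that the plug-in method is much worse. To our knowledge, the optimal exponent was not known for any of these targets.

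In this work, we make two contributions. First, we show that the exact result of Bolland et al. (2023) and its first-order extension are both optimal. Second, and mainly, we compute the optimal exponent of the error for three families of policies, including Gaussian and softmax policies built on arbitrary analytic networks. The upper bound uses a deterministic original policy that does not depend on the environment. The lower bound holds even for stochastic original policies tailored to the environment.

The main theorem is modeled on the Bernstein–Walsh–Siciak theorem on polynomial approximation (Siciak, 1962; Levenberg, 2006). We borrow two standard techniques from that theory, namely telescoping series and weighted $\bar\partial$-estimates. Inverting a Gaussian convolution with imaginary noise is also classical (Hirschman and Widder, 1955; Stefanski, 1989). A qualitative link between analyticity and exponentially accurate simulation is known for coin tosses (Nacu and Peres, 2005). The specific difficulty here is that the approximate inverse must be a probability distribution, and that this must cost nothing in the exponent.

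Section 2 states the problem. Section 3 treats exact and first-order mirror policies. The exponent is established in Section 4 and evaluated for usual policies in Section 5. Section 6 concludes, and the proofs are in the appendices.

## 2 Theoretical Background

In this section, we recall continuations and define the error of an approximate mirror policy.

### 2.1 Continuations and Mirror Policies

We consider Markov decision processes (MDPs) with actions in a Borel subset $\mathcal A$ of a Euclidean space, rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. The return of a policy is its expected discounted sum of rewards.

Let $\eta_x$ be an original policy, measurable in its parameter $x\in\mathbb R^d$. Its continuation at $\theta$ is the return obtained when $x$ is drawn from $\mathcal N(\theta,\lambda I)$ anew at each time step. Any covariance $\lambda\Lambda_0$ with $\Lambda_0\succ0$ reduces to this case by a linear change of parameters. We write $q_\theta$ for the density of $\mathcal N(\theta,\lambda I)$ and

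$$n=1/\lambda,\qquad P_\lambda g(\theta)=\int g(x)\,q_\theta(x)\,dx .$$

By Theorem 1 of Bolland et al. (2023), the continuation equals the return of the policy $P_\lambda\eta(\theta)=\int\eta_x\,q_\theta(x)\,dx$.

### 2.2 Approximate Mirror Policies

We fix a state and omit it from the notation, so that a policy is a family $\pi_\theta$ of distributions on $\mathcal A$. A *one-step MDP* starts in this state, has $\gamma=0$, and has a measurable reward $\rho:\mathcal A\to[0,1]$. The return is then $J_\rho(\pi_\theta)=\int\rho\,d\pi_\theta$. Every continuation in such an MDP has the form $P_\lambda g$ with $0\le g\le1$.

**Problem statement.** Let $\Theta\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. We study

$$\overline\delta(\lambda)=\inf_{\mu}\,\sup_{\rho}\,\sup_{\theta\in\Theta}\big|J_\rho(\pi_\theta)-J_\rho(P_\lambda\mu(\theta))\big|,$$

$$\underline\delta(\lambda)=\sup_{\rho}\,\inf_{\eta}\,\sup_{\theta\in\Theta}\big|J_\rho(\pi_\theta)-J_\rho(P_\lambda\eta(\theta))\big|,$$

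where $\mu$ ranges over deterministic original policies and $\eta$ over all original policies. In $\overline\delta$, the supremum over $\rho$ is the total variation distance. In $\underline\delta$, the original policy is chosen knowing the MDP. Clearly $\underline\delta\le\overline\delta$. We prove upper bounds for $\overline\delta$ and lower bounds for $\underline\delta$.

**Property 2.1.** *(a) Allowing stochastic original policies does not change $\overline\delta$.*

*(b) Suppose that $\pi_\theta$ and $P_\lambda\mu(\theta)$ are within $\delta$ in total variation in every state. Then, in any MDP, the return of $\pi_\theta$ and the continuation of $\mu$ at $\theta$ differ by at most $\delta/(1-\gamma)^2$.*

Part (a) is a purification argument in the spirit of Dvoretzky et al. (1951). Part (b) is the usual coupling bound, and it lets us work one state at a time.

## 3 Exact and First-Order Mirror Policies

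This section examines the two statements that we set out to improve, starting with the exact one.

**Theorem 1.** *Fix $\lambda>0$. Suppose that, in every one-step MDP, the return of $\pi_\theta$ equals on $\mathbb R^d$ the continuation of some original policy.*

*(a) If $\pi_\theta=\mathcal N(m(\theta),\Sigma(\theta))$ with $m$ continuous and $\Sigma(\theta)\succ0$, then $\Sigma$ is constant, $m(\theta)=M\theta+m(0)$ for a matrix $M$, and $\Sigma\succeq\lambda MM^T$.*

*(b) If $\pi_\theta=\mathrm{Beta}(\alpha(\theta),\beta(\theta))$, then $\pi_\theta$ does not depend on $\theta$.*

Properties 4.2 and 4.3 of Bolland et al. (2023) give the converse of (a), so their list of Gaussian mirror policies is complete. Part (a) is related to classical characterizations of normality-preserving transformations (Basu and Khatri, 1969).

For a non-affine mean, the first-order approximation suggests matching the variance of the actions to that of the linearized disturbance.

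**Theorem 2.** *Let $m:\mathbb R^d\to\mathbb R$ be of class $C^3$ with $\nabla m\ne0$ on $\Theta$, and let $\pi_\theta=\mathcal N(m(\theta),\lambda|\nabla m(\theta)|^2)$. Suppose that $\nabla m^T\,\nabla^2m\,\nabla m$ is nonzero at some interior point of $\Theta$. Then there are $c,C>0$ such that, for all small $\lambda$,*

$$c\sqrt\lambda\le\underline\delta(\lambda)\le\overline\delta(\lambda)\le C\sqrt\lambda .$$

When $d=1$, the last assumption only says that $m$ is not affine on $\Theta$. The upper bound is attained by the original policy $m$ itself. A smaller error therefore requires giving up the matched variance, as we do next.

## 4 Singularities and Mirror Policies

In this section, we assign a cost to each complex parameter. We then show that the optimal exponent is the cost of the cheapest singularity of the policy.

### 4.1 Cost of a Singularity

We write $z=x+iy\in\mathbb C^d$. A function is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on every complex line. If $|g|\le 1$, then $P_\lambda g$ extends to an entire function, and taking the modulus of the Gaussian kernel gives

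$$|P_\lambda g(x+iy)|\le e^{n|y|^2/2}. \tag{1}$$

Hence $\lambda\log|P_\lambda g|$ is a psh function lying below $|y|^2/2$. The next definition measures how small such a function can be on $\Theta$ without being small at $z$.

**Definition 1.** *The cost $\kappa(z)$ is the supremum of the numbers $E\ge0$ for which there is a psh function $u$ on $\mathbb C^d$ with*

$$u(\zeta)\le\tfrac12|\operatorname{Im}\zeta|^2\ \text{ on }\mathbb C^d,\qquad u\le-E\ \text{ on }\Theta,\qquad u(z)\ge0 .$$

The cost depends on $\Theta$ but not on the policy. It is almost explicit when $x$ lies well inside $\Theta$.

**Property 4.1.** *For every $z=x+iy$:*

*(a) $\max\{2|y|^2,\tfrac12\operatorname{dist}(x,\Theta)^2\}\le\kappa(z)<\infty$.*

*(b) $\kappa(\alpha z)\le\kappa(z)$ for $0\le\alpha\le1$.*

*(c) If $\Theta$ contains the ball of center $x$ and radius $b>\sqrt2|y|$, then $\kappa(z)\le 2|y|^2/(1-2|y|^2/b^2)$.*

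**Definition 2.** *Let $f$ be a scalar or vector function that is real-analytic near $0$. Its star $\mathcal D(f)$ is the union of the open subsets of $\mathbb C^d$, star-shaped about $0$, to which $f$ extends holomorphically from a neighborhood of $0$.*

Two such sets have a connected intersection, so $f$ has a single extension to $\mathcal D(f)$. If $f$ is real-analytic on $\mathbb R^d$, then $\mathcal D(f)\supset\mathbb R^d$.

### 4.2 The Exact Exponent

We consider three families of policies, each with a complex domain $\mathcal D$.

- **(G) Gaussian.** Here $\pi_\theta=\mathcal N(m(\theta),\sigma^2I)$ with $m$ real-analytic on $\mathbb R^d$, and $\mathcal D=\mathcal D(m)$. The variance may be fixed or may depend on $\lambda$, provided that it stays bounded and that $\sigma^2/\lambda\to\infty$.
- **(C) Categorical.** The action set is finite, the probabilities $p_a(\theta)$ are positive and real-analytic on $\mathbb R^d$, and $\mathcal D=\mathcal D(p)$.
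- **(S) Student.** The action is scalar, with $\nu$ degrees of freedom, scale $\tau$, and a nonconstant affine location $m(\theta)$. Here $\mathcal D=\{z:|\operatorname{Im}m(z)|<\tau\sqrt\nu\}$.

**Theorem 3.** *For a policy of type (G), (C) or (S), let*

$$E^*=\inf_{z\notin\mathcal D}\kappa(z),$$

*with $\inf\emptyset=\infty$. Then*

$$\limsup_{\lambda\to0}\lambda\log\overline\delta(\lambda)=\limsup_{\lambda\to0}\lambda\log\underline\delta(\lambda)=-E^* .$$

*In cases (G) and (C), if the components of $m$ or $p$ are quotients of entire functions, both upper limits are limits.*

In other words, for every $E<E^*$, a deterministic original policy achieves the error $e^{-E/\lambda}$ for all small $\lambda$. For $E>E^*$ this is impossible, even with original policies that know the MDP. By Property 4.1(a), $E^*$ is positive, and it is finite unless $\mathcal D=\mathbb C^d$.

Theorems 2 and 3 describe the role of the variance of a non-affine Gaussian policy. With the matched variance, the error is of order $\sqrt\lambda$. Once $\sigma^2/\lambda$ diverges, however slowly, the error is exponentially small. Increasing $\sigma$ further, up to any constant, does not change the exponent.

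Analyticity is also necessary. The proof shows that in cases (G) and (C), a bound $\underline\delta(\lambda)\le e^{-c/\lambda}$ for all small $\lambda$ forces $m$ or $p$ to be analytic inside $\Theta$. A ReLU network with a kink there therefore admits no exponential rate.

Finally, consider a Markov policy on a finite state space that is of one of the three types in each state $s$. By Property 2.1(b), the best exponent valid for all MDPs on this state space, with the error normalized by $(1-\gamma)^2$, is $\min_sE^*(s)$.

## 5 Implicit Continuation in Usual Policies

In this section, we evaluate the exponent. We then show that learned variances face a second obstruction.

### 5.1 Neural, Softmax and Heavy-Tailed Policies

Parts (a) and (c) of Property 4.1 immediately give the following statement.

**Property 5.1.** *Let $R=\inf_{z\notin\mathcal D}|\operatorname{Im}z|$. Then $E^*\ge2R^2$ for every $\Theta$. If $\Theta$ is the ball of radius $b$ centered at $0$, then $E^*\to2R^2$ as $b\to\infty$.*

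The table lists some values for a state vector $s\ne0$. They are checked in Appendix A.

| Policy | $R$ | $2R^2$ |
|---|---|---|
| Gaussian with mean $\sum_j c_j\tanh(w_j^Ts)$, of any width, $\theta=(c,w)$ | $\pi/(2\lvert s\rvert)$ | $\pi^2/(2\lvert s\rvert^2)$ |
| Gaussian with mean $\tanh(\theta_2\tanh\theta_1)$ | $0$ | $0$ |
| Softmax with logits $\theta_a/\tau$, at least two actions | $\pi\tau/\sqrt2$ | $\pi^2\tau^2$ |
| Student with location $\theta^Ts$ | $\tau\sqrt\nu/\lvert s\rvert$ | $2\nu\tau^2/\lvert s\rvert^2$ |

The limit in Theorem 3 exists for the first and third rows. For such a fixed policy, the largest continuation variance it mirrors with error $\varepsilon$ is

$$\lambda=(1+o(1))\,\frac{E^*}{\log(1/\varepsilon)},\qquad\varepsilon\to0 .$$

On large parameter sets, a softmax temperature $\tau$ is thus worth a continuation variance close to $\pi^2\tau^2/\log(1/\varepsilon)$. The second row shows an effect of depth: with two layers, the exponent vanishes as the weights are allowed to grow.

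### 5.2 Learned Variances

In case (G), the variance does not depend on $\theta$. This restriction cannot be removed. Consider $\pi_\theta=\mathcal N(0,e^{2\theta})$, the usual parameterization by the logarithm of the standard deviation. All its one-step returns are holomorphic on $|\operatorname{Im}z|<\pi/4$, where $\operatorname{Re}e^{-2z}>0$. Singularities alone would thus predict an exponent of at least $\pi^2/8$. The true exponent is at most $1/4$.

**Property 5.2.** *For $\pi_\theta=\mathcal N(0,e^{2\theta})$, we have $\liminf_{\lambda\to0}\lambda\log\underline\delta(\lambda)\ge-1/4$.*

The obstruction here is that the original policy must assign nonnegative probability to very large actions.

## 6 Conclusion

We have determined how far the correspondence between stochastic policies and Gaussian continuations extends. Among Gaussian policies, it is exact only in the affine case with constant covariance, and its first-order version cannot be improved. For analytic Gaussian, categorical and Student policies, it holds up to an error whose optimal exponent is the cost of the cheapest complex singularity.

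The results have limitations. They concern Gaussian disturbances and are asymptotic in $\lambda$ at fixed dimension. The original policy in the upper bound depends on $\lambda$, so it describes one stage of a continuation method, and we do not claim that it can be computed efficiently. The lower bounds apply in particular to a single original policy used for a whole schedule. The exact exponent for learned variances and for Beta policies remains open.

## A Elementary Results on Mirror Policies

Two inequalities hold for every $G=P_\lambda g$ with $0\le g\le1$. The identity $q_\theta^2=e^{n|h|^2}q_{\theta+h}\,q_{\theta-h}$ and the Cauchy–Schwarz inequality give

$$G(\theta)^2\le e^{n|h|^2}\,G(\theta+h)\,G(\theta-h). \tag{2}$$

Let $\Phi$ be the standard normal distribution function. Unless $G$ is identically $0$ or $1$, the Neyman–Pearson lemma gives, as in Cohen et al. (2019),

$$|\Phi^{-1}(G(\theta))-\Phi^{-1}(G(\theta'))|\le|\theta-\theta'|/\sqrt\lambda. \tag{3}$$

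**Proof of Property 2.1.** (a) Let $\eta$ be a stochastic original policy. Partition $\mathbb R^d$ into cubes of side $h$. On each cube, choose a measurable map $\mu$ that sends the uniform distribution to the average of $\eta_x$ over the cube.

Let $\bar q_\theta$ be obtained by averaging $q_\theta$ on each cube. When $x\sim\bar q_\theta$, the policies $\mu$ and $\eta$ produce the same distribution of actions. By the Poincaré inequality, $\|q_\theta-\bar q_\theta\|_1\le C_dh/\sqrt\lambda$ for every $\theta$. Letting $h\to0$ proves the claim.

(b) Couple the two trajectories maximally at each step. They differ at or before action $t$ with probability at most $(t+1)\delta$. Finally, $\sum_{t\ge0}(t+1)\gamma^t=(1-\gamma)^{-2}$. $\square$

**Proof of Theorem 1.** Write $Df=f(\theta+h)+f(\theta-h)-2f(\theta)$. Apply (2) to the reward that is the indicator of a ball around $a$, and let the radius tend to zero. The density of the policy then satisfies

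$$D\log\pi_\theta(a)\ge-n|h|^2\qquad\text{for all }a,\theta,h. \tag{4}$$

(a) The left side is a polynomial in $a$ with quadratic part $-\frac12a^T(D\Sigma^{-1})a$. Hence $D\Sigma^{-1}\preceq0$. For $a\neq0$, the sequence $j\mapsto a^T\Sigma^{-1}(\theta+jh)a$ is thus positive and concave on $\mathbb Z$, so it is constant. It follows that $\Sigma$ is constant.

The left side of (4) is now affine in $a$, with linear part $a^T\Sigma^{-1}Dm$. Therefore $Dm=0$, and $m$ is affine by continuity. Inequality (4) becomes $\lambda M^T\Sigma^{-1}M\preceq I$, which is equivalent to $\lambda MM^T\preceq\Sigma$.

(b) The left side of (4) is $(D\alpha)\log a+(D\beta)\log(1-a)$ plus a term free of $a$. Letting $a\to0$ and $a\to1$ gives $D\alpha\le0$ and $D\beta\le0$. Both functions are positive, so they are constant as above. $\square$

**Proof of Theorem 2.** *Lower bound.* Let $\theta_0$ be the interior point of the statement. At this point, put $e=\nabla m/|\nabla m|$ and $k=e^T\nabla^2m\,e/(2|\nabla m|)\ne0$. For the reward $\mathbf 1\{a>m(\theta_0)\}$, the return is $\Phi(\psi(\theta)/\sqrt\lambda)$, where $\psi=(m-m(\theta_0))/|\nabla m|$. A Taylor expansion gives

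$$\psi(\theta_0+te)=t-kt^2+O(t^3).$$

Take $t=-\operatorname{sign}(k)\sqrt\lambda$. After applying $\Phi^{-1}$, the returns at $\theta_0$ and $\theta_0+te$ differ by $1+|k|\sqrt\lambda+O(\lambda)$. By (3), the corresponding difference for any continuation is at most $1$. Since $\Phi^{-1}$ is Lipschitz near $1/2$ and $\Phi(\pm1)$, the error at one of the two points is at least $c\sqrt\lambda$.

*Upper bound.* Fix $\theta\in\Theta$, put $e=\nabla m(\theta)/|\nabla m(\theta)|$, and define

$$S(v)=v+\left(\frac{m(\theta+\sqrt\lambda v)-m(\theta)}{\sqrt\lambda\,|\nabla m(\theta)|}-e^Tv\right)e .$$

On the ball $|v|\le\lambda^{-1/8}$, we have $|S(v)-v|\le C\sqrt\lambda|v|^2$ and $\|\nabla S(v)-I\|\le C\sqrt\lambda|v|$, uniformly in $\theta$. For small $\lambda$, the map $S$ is therefore injective on this ball, and the standard normal density $\phi$ satisfies there

$$\phi(S(v))\det\nabla S(v)=\phi(v)\big(1+O(\sqrt\lambda(1+|v|^3))\big).$$

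Let $Z$ be standard normal. It leaves the ball with probability $O(\sqrt\lambda)$, so a change of variables shows that $S(Z)$ and $Z$ are within $O(\sqrt\lambda)$ in total variation. Projecting on $e$ gives the same bound between the law of $m(\theta+\sqrt\lambda Z)$ and $\pi_\theta$. $\square$

**Proof of Property 4.1.** (a) The two pluriharmonic functions

$$2y^T\operatorname{Im}\zeta-2|y|^2\qquad\text{and}\qquad\tfrac12\big(|\operatorname{Im}\zeta|^2-|\operatorname{Re}\zeta-x|^2\big)$$

give the lower bounds. If $\kappa(z)=\infty$, choose $u_j$ as in Definition 1 with $E=2^j$. Then $\sum_{j\ge1}2^{-j}u_j$ is psh, nonnegative at $z$, and equal to $-\infty$ on $\Theta$. This is impossible, since nonempty open subsets of $\mathbb R^d$ are not pluripolar.

(b) We have $\kappa(0)=0$. For $\alpha>0$, if $u$ is admissible for $\alpha z$ with value $E$, then $\alpha^{-2}u(\alpha\,\cdot)$ is admissible for $z$ with the same value, because $\alpha\Theta\subset\Theta$.

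(c) The case $y=0$ is trivial. Otherwise, let $r=|y|$ and let $u$ be admissible with value $E$. On the boundary of the rectangle $|\xi|\le b$, $0\le t\le2r$, the subharmonic function $u(x+(\xi+it)y/r)$ lies below the harmonic function

$$-E\Big(1-\frac t{2r}\Big)+rt+\frac E{b^2}\big(\xi^2+r^2-(t-r)^2\big).$$

Indeed, the latter is at least $-E$ on the bottom side and at least $rt\ge t^2/2$ on the other three. The maximum principle at $(\xi,t)=(0,r)$ gives $0\le-E/2+r^2+Er^2/b^2$. $\square$

**Values in the table.** The poles of $\tanh$ nearest to the real line are $\pm i\pi/2$, which gives the first row. In the second row, the mean blows up at the end of the segment from $0$ to $(i\arctan(\pi/2t),\,t)$, and $t>0$ can be arbitrarily large.

For the third row, the sum $\sum_ae^{z_a/\tau}$ can vanish only if $\max_ay_a-\min_ay_a\ge\pi\tau$, which forces $|y|\ge\pi\tau/\sqrt2$. Conversely, it vanishes for suitable $x$ when $y=\tau(\alpha,-\alpha,0,\dots,0)$. Here $\alpha=\pi/2$ for two actions, and $\alpha$ is arbitrarily close to $\pi/2$ from above otherwise. The fourth row follows from the definition of $\mathcal D$.

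**Proof of Property 5.2.** Suppose that $\underline\delta<e^{-nE}$ along a sequence $n\to\infty$, with $E>1/4$. Choose $h>0$ with $\pm h\in\Theta$ and $e^{2h}/4<E$. For the reward $\mathbf 1\{a^2>n/2\}$, the return is $\exp(-n(e^{-2\theta}/4+o(1)))$.

At $\theta\in\{0,\pm h\}$, this return is much larger than $e^{-nE}$. Some continuation therefore has the same asymptotics at these three points. Inequality (2) yields $(e^{2h}+e^{-2h}-2)/4\le h^2$, that is, $\sinh^2h\le h^2$. This is false. $\square$

## B Proof of the Exact Exponent

We use four standard facts. The first is Theorem 4.4.2 of Hörmander (1990). The next two can be found in Klimek (1991, Chapter 2), and the last in Ransford (1995, Section 3.8).

- **(F1)** Let $V$ be psh on $\mathbb C^d$, and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-V}<\infty$. Then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-V}(1+|z|^2)^{-2}\le\int|f|^2e^{-V}$.
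- **(F2)** The radial mollifications of a psh function $u\not\equiv-\infty$ are smooth and psh, and they decrease to $u$.
- **(F3)** Let psh functions $u_n$ be locally uniformly bounded above. The upper semicontinuous regularization of $\limsup u_n$ is psh, possibly $-\infty$. If $\limsup u_n\le A$ on an open set, then $u_n\le A+o(1)$ uniformly on its compact subsets (Hartogs' lemma).
- **(F4)** A segment is not thin at its endpoint. Thus $u(\theta)=\limsup_{\alpha\uparrow1}u(\alpha\theta)$ for every psh function $u$.

### B.1 Lower Bound

**Lemma 1.** *Let $E>0$, and let $H_n$ be entire functions indexed by a sequence $n\to\infty$. Suppose that $|H_n(x+iy)|\le e^{n(|y|^2/2+o(1))}$ uniformly on compact sets, and that $|H_n|\le e^{-n(E-o(1))}$ uniformly on $\Theta$. If $\kappa(z)<E$, there are $c>0$ and a convex open neighborhood of the segment $[0,z]$ on which $|H_n|\le e^{-cn}$ for large $n$.*

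**Proof.** Let $u_n=n^{-1}\log|H_n|$, and let $u$ be the regularization of $\limsup u_n$. Then $u$ is psh and $u\le|y|^2/2$.

We first show that $u\le-E$ on $\Theta$. Let $\Theta$ contain the real ball of center $\theta$ and radius $2r$. For real $x$ with $|x-\theta|\le r$ and a real unit vector $e$, consider $u_n(x+\zeta e)$ on the upper half-disc of radius $r$. For large $n$, this function is at most $-E+o(1)$ on the diameter and at most $r^2$ on the arc. The harmonic measure of the arc seen from $it$ is $\frac4\pi\arctan(t/r)\le2t/r$. Hence

$$\limsup u_n(x+iy)\le-E+2(E+r^2)|y|/r\qquad\text{for }|y|<r.$$

This gives $u(\theta)\le-E$ at interior points, and (F4) extends the bound to all of $\Theta$.

By Property 4.1(b), $\kappa<E$ on $[0,z]$. Definition 1 then forces $u<0$ on this segment. By upper semicontinuity, $u\le-2c$ on a neighborhood of the segment for some $c>0$. Hartogs' lemma concludes the proof. $\square$

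**Lemma 2.** *Let $f:\Theta\to\mathbb R$ and $E>0$. Let $G_n=P_{1/n}\,g_n$ with $|g_n|\le n$, and suppose that $|G_n-f|\le e^{-n(E-o(1))}$ uniformly on $\Theta$. Assume that either*

*(i) this holds along all large integers $n$, or*

*(ii) this holds along some sequence $n\to\infty$, and $A_2f=A_1$ on $\Theta$ for entire functions $A_1$ and $A_2\not\equiv0$.*

*Then $f$ is analytic inside $\Theta$, and every $z$ with $\kappa(z)<E$ belongs to $\mathcal D(f)$.*

**Proof.** Let $\kappa(z)<E$. It suffices to show that $G_n$ converges locally uniformly on a convex neighborhood $U$ of $[0,z]$. The limit is then holomorphic and equals $f$ on $U\cap\Theta$. Analyticity inside $\Theta$ follows because $\kappa=0$ on $\Theta$.

In case (i), inequality (1) allows us to apply Lemma 1 to $H_n=G_{n+1}-G_n$. The series of differences converges geometrically on $U$.

In case (ii), apply Lemma 1 to $H_n=A_2G_n-A_1$. Then $G_n$ converges locally uniformly on $U\setminus\{A_2=0\}$. Through any point of $U$, choose a small complex disc in $U$, centered at this point, on whose boundary $A_2$ does not vanish. The maximum principle on this disc and its small translates shows that $G_n$ converges uniformly near the point. $\square$

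**Proof of the lower bound in Theorem 3.** We may assume that $E^*<\infty$. Suppose that $\underline\delta(1/n)<e^{-nE}$ for all large integers $n$, with $E>E^*$. Choose $z\notin\mathcal D$ with $\kappa(z)<E$.

*Case (C).* Use the reward $\mathbf 1_{\{a\}}$ for each action $a$. Lemma 2 gives $z\in\bigcap_a\mathcal D(p_a)=\mathcal D$, a contradiction.

*Case (G).* Let $[a_j]_n$ be the $j$-th coordinate of the action clipped to $[-n,n]$, and use the reward $(n+[a_j]_n)/2n$. Undoing this normalization gives a function $g_n$ with $|g_n|\le n$ such that, on $\Theta$,

$$|P_{1/n}\,g_n-m_j|\le2ne^{-nE}+\big|\mathbb E_{\pi_\theta}[a_j]_n-m_j\big| .$$

The last term is $O(e^{-cn^2})$ because $\sigma$ is bounded. Lemma 2 gives $z\in\bigcap_j\mathcal D(m_j)=\mathcal D$, a contradiction.

*Case (S).* Let $z'$ be the point of $[0,z]$ with $|\operatorname{Im}m(z')|=\tau\sqrt\nu$, and put $a_0=\operatorname{Re}m(z')$. For the reward $\mathbf 1\{a>a_0\}$, the gradient of the return $f$ is a nonzero constant vector times $(\nu\tau^2+(m-a_0)^2)^{-(\nu+1)/2}$. It blows up along the segment at $z'$, so $z\notin\mathcal D(f)$. This contradicts Lemma 2.

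We conclude that $\limsup\lambda\log\underline\delta\ge-E^*$. For quotients of entire functions, Lemma 2(ii) gives the same contradiction along any sequence, so that $\liminf\lambda\log\underline\delta\ge-E^*$. $\square$

### B.2 Upper Bound

Fix $0<E<E^*$. Put $b=\max_\Theta|\theta|$ and $L=b+E+9$, and let $B$ be the real ball $\{|x|\le L-1\}$. We write $\|F\|_K=\sup_K|F|$. Constants may change from line to line, but they never depend on $n$ or on $F$.

We first merge the functions of Definition 1 into a single weight.

**Lemma 3.** *There are $t\in(0,1/2)$ and a continuous psh function $\varphi$ on $\mathbb C^d$ such that:*

*(i) $\varphi\le-E$ on $\Theta$;*

*(ii) $\varphi(x+iy)\le(1-t)|y|^2/2+(|x|-L)_+$;*

*(iii) $\{\varphi\le0\}$ is a compact subset of $\mathcal D$.*

**Proof.** Choose $E<E_1<E_2<E^*$, and define $t$ by $(1-2t)E_1=E$. The convex function $\psi(z)=|z|-L-1$ satisfies (i). It also satisfies (ii), because $|y|-1\le|y|^2/4$.

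Let $z_0$ belong to the compact set $\{\psi\le0\}\setminus\mathcal D$. Then $\operatorname{Im}z_0\ne0$, and Definition 1 provides a function $u$ for $z_0$ with value $E_2$. Its mollification $u_h$ at radius $h$ satisfies $u\le u_h\le(|y|^2+h^2)/2$. By (F2) and Dini's theorem applied to $\max(u_h,-E_2)$, we have $u_h\le-E_1$ on $\Theta$ for small $h$. The continuous psh function

$$(1-2t)(u_h-h^2/2)+t|y|^2/2$$

then satisfies (i) and (ii). For small $h$, it is positive at $z_0$, and hence near $z_0$.

Finitely many such neighborhoods cover $\{\psi\le0\}\setminus\mathcal D$. Let $\varphi$ be the maximum of $\psi$ and the corresponding functions. $\square$

The next lemma inverts $P_\lambda$ approximately. The inverse is linear and fixes the constant $1$, which will preserve total mass. It also preserves positivity for functions whose logarithm is small compared to $n$.

**Lemma 4.** *Let $\mathcal D_0$ be open with $\mathbb R^d\subset\mathcal D_0\subset\mathcal D$. There are compact sets $K\subset\mathcal D$ and $K_0\subset\mathcal D_0$ containing $0$, and constants $\epsilon,c,C>0$, with the following property. For every large $n$, there is a real-linear map $T$ from holomorphic functions on $\mathcal D$ to continuous real functions on $B$, with $\|TH\|_B\le C\|H\|_K$. Moreover, if $F$ is holomorphic on $\mathcal D$ and real on $\mathbb R^d$, with $F(0)=1$, then $g=1+T(F-1)$ satisfies:*

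*(a) $|P_\lambda(g\mathbf 1_B)-F|\le C\|F\|_K\,e^{-n(E+c)}$ on $\Theta$.*

*(b) $g>0$ on $B$, provided that $\|F\|_K\le e^{\epsilon n}$ and that $F=e^\ell$ on $\mathcal D_0$, where $\ell$ is holomorphic, real on $\mathbb R^d$, and $\|\ell\|_{K_0}\le\epsilon n$.*

**Proof.** *Step 1: an entire approximation.* Choose a smooth function $\chi:\mathbb C^d\to[0,1]$ with compact support $K\subset\mathcal D$, equal to $1$ near $\{\varphi\le0\}$. There is $c\in(0,1]$ such that $\varphi\ge2c$ on the support of $\bar\partial\chi$.

In the space $L^2(e^{-2n\varphi}(1+|z|^2)^{-2})$, let $\Pi$ be the orthogonal projection onto the closed subspace of entire functions. For $H$ holomorphic on $\mathcal D$, put $v=\chi H-\Pi(\chi H)$. This is the solution of minimal norm of $\bar\partial v=H\bar\partial\chi$. By (F1), its norm is at most $C\|H\|_Ke^{-2cn}$.

Let $U_z$ be the complex ball of center $z$ and radius $r_0$. The Bochner–Martinelli formula, applied to $v$ times a cutoff function, gives

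$$|v(z)|\le C_{r_0}\big(\|v\|_{L^2(U_z)}+\sup_{U_z}|\bar\partial v|\big).$$

We bound the first term with the norm of $v$, and the second with $|\bar\partial v|\le C\|H\|_Ke^{n(\varphi-2c)}$. This yields

$$|v(z)|\le C\|H\|_K(1+|z|^2)\exp\Big(n\big(\sup_{U_z}\varphi-2c\big)\Big).$$

Put $\bar\varphi(x+iy)=(1-t/2)|y|^2/2+(|x|-L)_+$. By Lemma 3, we can fix $r_0$ so small that $\sup_{U_z}\varphi$ is at most $-E+c$ for $z\in\Theta$, and at most $\bar\varphi(z)+c$ for every $z$. Hence

$$|v|\le C\|H\|_K\,e^{-n(E+c)}\quad\text{on }\Theta, \tag{5}$$

$$|v(z)|\le C\|H\|_K(1+|z|^2)\,e^{n(\bar\varphi(z)-c)}\quad\text{on }\mathbb C^d. \tag{6}$$

*Step 2: inversion.* Let $X$ and $Y$ be independent with law $\mathcal N(0,\lambda I)$. For $x\in\mathbb R^d$, define

$$TH(x)=\operatorname{Re}\mathbb E\big[\Pi(\chi H)(x+iY)\big].$$

The coefficient of $|y|^2$ in $\bar\varphi$ is smaller than $1/2$. By (6), the expectation therefore converges, is continuous in $x$, and satisfies

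$$|TH(x)|\le C\|H\|_K(1+|x|^2)\,e^{n(|x|-L)_+}. \tag{7}$$

This gives the required bound on $B$.

Now take $H=F-1$, and put $G=1+\Pi(\chi H)=1+\chi(F-1)-v$. Then $g(x)=\operatorname{Re}\mathbb E\,G(x+iY)$. The law of $X+iY$ is invariant under multiplication by complex numbers of modulus one, and $G(\theta+X+iY)$ is integrable by (6). The mean value property gives

$$P_\lambda g(\theta)=\operatorname{Re}\mathbb E\,G(\theta+X+iY)=\operatorname{Re}G(\theta).$$

On $\Theta$ we have $G=F-v$, so (5) bounds $|P_\lambda g-F|$.

It remains to truncate $g$. If $\theta\in\Theta$ and $\theta+X\notin B$, then $|X|\ge E+8$, and so $(|\theta+X|-L)_+\le|X|\le|X|^2/8$. By (7),

$$|P_\lambda(g\mathbf 1_{B^c})(\theta)|\le C\|F\|_K\,e^{-n(E+8)^2/8}\,\mathbb E\big[(1+|X|^2)e^{n|X|^2/4}\big]\le C\|F\|_K\,e^{-n(E+1)}.$$

This proves (a).

*Step 3: positivity.* By Lemma 3(ii), the real ball of radius $L$ lies in $\{\varphi\le0\}$. Choose $r>0$ such that its closed $2r$-neighborhood $K_0$ in $\mathbb C^d$ lies in $\mathcal D_0\cap\{\chi=1\}$. Choose $\epsilon>0$ with

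$$2\epsilon<\min\{c,\,r^2/4,\,1/2\}\qquad\text{and}\qquad(1-2\epsilon/r^2)^{-d/2}\le5/4 .$$

Fix $x\in B$, and let $\xi$ minimize $\ell(\xi)+n|\xi-x|^2/2$ over the real ball $|\xi-x|\le1$. Since $|\ell|\le\epsilon n<n/4$, the minimum is interior. With $w=\xi-x$, we thus have $\nabla\ell(\xi)=-nw$ and $|\xi|\le L$.

The entire function $G(z)\exp(\frac n2\sum_j(z_j-x_j)^2)$ has Gaussian decay in $\operatorname{Im}z$ by (6), locally uniformly in $\operatorname{Re}z$. We may therefore move its integral from $x+i\mathbb R^d$ to $\xi+i\mathbb R^d$. This gives

$$e^{-n|w|^2/2}g(x)=\operatorname{Re}\mathbb E\big[G(\xi+iY)\,e^{inw^TY}\big]. \tag{8}$$

We substitute $G=1+\chi(F-1)-v$ and split the right side into three contributions.

First, on the event $|Y|\le r$, we have $\chi(\xi+iY)=1$. The linear term of $\ell$ cancels the oscillating factor, so Cauchy's estimates give

$$F(\xi+iY)\,e^{inw^TY}=F(\xi)\,e^{\zeta},\qquad|\zeta|\le\epsilon n|Y|^2/r^2 .$$

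We have $|e^\zeta-1|\le e^{|\zeta|}-1$ and $\mathbb E\,e^{\epsilon n|Y|^2/r^2}\le5/4$. For large $n$, this contribution is therefore at least

$$F(\xi)\big(\Pr(|Y|\le r)-1/4\big)\ge\tfrac12e^{-\epsilon n}.$$

Second, on the event $|Y|>r$, we have $|1+\chi(F-1)|\le e^{\epsilon n}$. This contributes at most $Ce^{\epsilon n-nr^2/4}$ in absolute value.

Third, by (6) and $|\xi|\le L$, the term $v$ contributes at most $Ce^{\epsilon n-cn}$ in absolute value.

By the choice of $\epsilon$, the last two contributions are $o(e^{-\epsilon n})$, uniformly in $x$ and $F$. Hence (8) is positive for large $n$. $\square$

**Proof of the upper bound in Theorem 3.** Let $F_a(\theta)=\frac{d\pi_\theta}{d\pi_0}(a)$. In each of the three cases, $F_a$ extends holomorphically to $\mathcal D$, and $\ell_a=\log F_a$ extends to a common open set $\mathcal D_0\supset\mathbb R^d$. We claim that there is a function $W\ge0$ on $\mathcal A$ such that, for all compact sets $K\subset\mathcal D$ and $K_0\subset\mathcal D_0$,

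$$\log\|F_a\|_K\le C_1W(a),\qquad\|\ell_a\|_{K_0}\le C_1W(a),\qquad\int e^{jW}d\pi_0=e^{o(n)}\ \text{ for each }j>0, \tag{9}$$

where $C_1$ does not depend on $a$ or $n$.

- In case (C), take $W=1$, and let $\mathcal D_0$ be the subset of $\mathcal D$ where all $\operatorname{Re}p_a$ are positive.
- In case (S), take $W=1$ and $\mathcal D_0=\mathcal D$. On compact subsets of $\mathcal D$, both the real part and the modulus of $\nu\tau^2+(a-m(z))^2$ are comparable to $1+a^2$.
- In case (G), take $W=(1+|a-m(0)|)/\sigma^2$ and $\mathcal D_0=\mathcal D$. With $\Delta=m(z)-m(0)$, we have $\sigma^2\ell_a=(a-m(0))^T\Delta-\Delta^T\Delta/2$, which gives the first two bounds. Moreover $\int e^{jW}d\pi_0\le Ce^{(j+j^2)/\sigma^2}=e^{o(n)}$, since $\sigma^2/\lambda\to\infty$.

Apply Lemma 4 and put $g_a=1+T(F_a-1)$. The function $\int F_a\,\pi_0(da)$ is holomorphic on the connected set $\mathcal D$ and equals $1$ on $\mathbb R^d$, so it equals $1$ on $\mathcal D$. The map $T$ is linear and bounded for $\|\cdot\|_K$, so it commutes with this integral. Thus $g_a(x)$ is jointly measurable and

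$$\int g_a(x)\,\pi_0(da)=1\qquad\text{for every }x\in B.$$

Let $\mathcal A_n=\{a:C_1W(a)\le\epsilon n\}$. By Lemma 4(b), $g_a>0$ on $B$ for $a\in\mathcal A_n$. The other actions are negligible. Indeed, for every fixed $j>0$, (9) gives

$$\beta_n:=\sup_{x\in B}\int_{\mathcal A\setminus\mathcal A_n}|g_a(x)|\,\pi_0(da)\le Ce^{-j\epsilon n}\int e^{(j+1)C_1W}d\pi_0=e^{-j\epsilon n+o(n)}.$$

For $x\in B$, let $\eta_x$ be the probability measure proportional to $g_a(x)\mathbf 1_{\mathcal A_n}(a)\,\pi_0(da)$. For $x\notin B$, let $\eta_x=\pi_0$. On $B$, the $L^1$ distance between $\eta_x$ and the signed measure $g_a(x)\,\pi_0(da)$ is at most $2\beta_n$. For $\theta\in\Theta$, it follows that

$$\|P_\lambda\eta(\theta)-\pi_\theta\|_1\le\int\big|P_\lambda(g_a\mathbf 1_B)(\theta)-F_a(\theta)\big|\,\pi_0(da)+2\beta_n+P_\lambda\mathbf 1_{B^c}(\theta).$$

By Lemma 4(a) and (9), the first term is at most $e^{-n(E+c)+o(n)}$. The second satisfies the same bound once $j$ is large. So does the third, by Lemma 4(a) with $F=1$.

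By Property 2.1(a), the original policy can be taken deterministic, so $\overline\delta(\lambda)\le e^{-E/\lambda}$ for all small $\lambda$. Letting $E\uparrow E^*$ gives $\limsup\lambda\log\overline\delta\le-E^*$. Together with Section B.1 and $\underline\delta\le\overline\delta$, this proves Theorem 3. $\square$
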